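# Integrated Communication and Blind Bayesian Estimation of Fixed Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work studies an integrated sensing and communication (ISAC) system whose estimator does not know the message. The state $S$ is the logarithm of a random, fixed noise level, and the communication receiver is no noisier than the estimator. We prove a sharp area inequality that bounds the Fisher information of any code, integrated over noise levels, by an entropy difference. For symmetric compound Poisson noise on a finite alphabet, and a continuous positive prior of fixed shape stretched over a growing range, we show that the optimal normalized mean-squared error (MSE) is $(1+o(1))[\alpha_0+e^{h_{1/2}(S)}/(C-R)]$, uniformly over all rates $R$ below the capacity $C$. Here $\alpha_0$ is the optimum when the message is known and $h_{1/2}$ is the Rényi entropy of order $1/2$. For Gaussian noise with a unimodal prior between the noise floor and the received power, we determine the optimal rate within a gap independent of the signal-to-noise ratio, allowing a factor $1+\epsilon$ in MSE. Finally, the public-coin one-way cost of estimating the Hamming distance of $n$-bit strings with relative root-mean-square error $\epsilon$ is $(1+o(1))\epsilon^{-2}\log_2(\epsilon^2n)$ bits as $\epsilon\to0$ and $\epsilon^2n\to\infty$.

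**Index Terms**—Integrated sensing and communication, blind estimation, Fisher information, error estimating codes, Rényi entropy, sketching

## I. Introduction

In integrated sensing and communication (ISAC), one signal both carries data and probes the environment. For a fixed continuous state, Seo [1] characterized the tradeoff between the data rate and the exact Bayesian mean-squared error (MSE), assuming that the estimator is given the message. For additive noise of unknown strength, this assumption removes the tradeoff, because the estimator can subtract the codeword. A remote sensor with a weak link cannot do so, and neither can a receiver that has failed to decode a packet and wants to know how bad the channel was. Such a *blind* estimator must rely on the redundancy of the code.

Much less is known about the blind problem. Inner bounds for a fixed state appear in [2] for detection and in [3, App. A.3] for estimation. Other recent works treat state sequences [4], ranging with undecodable payloads [5], and noise level estimation for a given signal law [6]. In networking, the binary problem is known as error estimating coding [7]. Hua et al. [8], [9] built such codes from the tug-of-war sketch [10] and compared specific designs by their Fisher information. The optimal sketch size is known up to constant factors [11], and a related ratio of entropy to Fisher information is studied for cardinality sketches in [12].

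The difficulty is that the transmitter does not know the noise level, so one code must serve all levels at once. A converse has to limit how far redundancy can be shared among them. We find this limit with its exact constant. The contributions are as follows.

- **An area inequality (Thm. 1).** For every finite reversible Markov chain, the Fisher information about log-time, integrated over log-time, is at most the initial relative entropy. A version holds for Gaussian noise. The closest result we know is the bound of Nishiyama and Hasegawa [13], a thermodynamic uncertainty relation in the line of [14]. It bounds the same information at a *single* time by half the entropy production.

- **Finite alphabets (Thm. 2).** For symmetric compound Poisson noise, we determine the whole rate-MSE curve up to a factor that tends to one as the range of the prior grows. Blindness adds the term $e^{h_{1/2}(S)}/(C-R)$ to the MSE of [1]. For a fixed range, we determine the curve up to an absolute constant factor when the receiver has a fixed noise margin (Cor. 1).

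- **Gaussian channels (Thm. 3).** For blind variance estimation with a unimodal prior, a water-filling formula gives the rate within a constant gap, at the cost of a factor $1+\epsilon$ in MSE.

- **Sketching (Cor. 2).** Under a relative MSE guarantee, the tug-of-war sketch is optimal for one-way Hamming distance estimation, including its leading constant.

To our knowledge, these sharp constants are new. The exact region for a fixed finite range is not determined here.

## II. Formulation & Preliminary

### A. Formulation

Logarithms are natural unless a base is shown. Let $W_t$ be the memoryless channel $Y=X+Z_t$ with noise level $t$. The communication receiver observes $\tilde Y^n$ through $W_{t_0}$, where $t_0$ is known, and $C$ denotes the capacity of this channel. The estimator observes $Y^n$ through $W_T$ with $T=e^S$. The state $S$ is independent of the message and fixed over the block. It has a continuous positive density $p_S$ on a compact interval $\mathcal S$, and $T\ge t_0$. We consider two families.

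- **Finite model.** The alphabet $\mathcal X$ is a finite abelian group. The noise $Z_t$ is the sum of a Poisson($t$) number of independent jumps with law $\nu$, where $\nu(0)=0$, $\nu(z)=\nu(-z)$, and the support of $\nu$ generates $\mathcal X$. We take $\mathcal S\subset(-\infty,0]$ and $t_0\ge0$. Then $C=\log|\mathcal X|-H(Z_{t_0})$. Examples are the $q$-ary symmetric channel and the binary symmetric channel (BSC) with crossover probability $(1-e^{-2t})/2$.

- **Gaussian model.** Here $Z_t\sim\mathcal N(0,t)$, $t_0=1$, and codewords satisfy $\|x^n\|^2\le nP$ with $P\ge1$. We take $\mathcal S=[0,L]$ with $L=\log(1+P)$, so $C=L/2$.

A code of rate $R$ consists of $\lceil e^{nR}\rceil$ codewords $x^n(m)$, a decoder $\hat m(\tilde y^n)$, and an estimator $\hat s(y^n)$. The estimator knows the codebook but not $m$. A pair $(R,\alpha)$ is *achievable* if some sequence of codes has vanishing average error probability and

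$$\limsup_{n\to\infty}\ \max_m\ n\,\mathsf E\big[(\hat s(Y^n)-S)^2\,\big|\,X^n=x^n(m)\big]\le\alpha .$$

Let $\alpha(R)$ be the infimum of such $\alpha$. The Rényi entropy of order $1/2$ is defined by

$$e^{h_{1/2}(S)}=\Big(\int\sqrt{p_S(s)}\,ds\Big)^2 .$$

### B. Preliminary

Let $J_{\sf D}(s)$ be the Fisher information about $s$ in one noise sample $Z_{e^s}$. If the message is known, the formula of [1] gives the normalized MSE

$$\alpha_0:=\mathsf E[1/J_{\sf D}(S)]$$

at every rate below $C$. In the Gaussian model, $J_{\sf D}=1/2$.

In the finite model, let $\theta(t)=\mathsf P(Z_t\ne0)$. By Fourier inversion, $1-\theta(t)$ is the average of $e^{-t\xi_\chi}$ over the characters $\chi$. The numbers $\xi_\chi=1-\sum_z\nu(z)\chi(z)$ lie in $[0,2]$ and have average one. Hence, with $t=e^s$,

$$e^{-2t}\le\theta'(t)\le1,\qquad te^{-2t}\le\theta(t)\le t,\qquad te^{-4t}\le J_{\sf D}(s)\le t. \tag{1}$$

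The last pair follows by data processing, comparing $Z_t$ with $\mathbf 1\{Z_t\neq0\}$ and with the Poisson count.

We use three standard facts. First, let $\lambda_\delta(u)=\delta^{-1}\cos^2(\pi u/2\delta)$ on $[-\delta,\delta]$. If a regular family has Fisher information $J(s)$, the Bayesian Cramér-Rao bound (BCRB) [15] states that every estimator satisfies

$$\int\lambda_\delta(s-a)\,\mathsf E_s(\hat s-s)^2\,ds\ \ge\ \frac1{(J*\lambda_\delta)(a)+\pi^2/\delta^2}. \tag{2}$$

We apply it only to smooth positive probability mass functions on finite sets and to finite Gaussian mixtures, which are regular.

Second, let $\Phi$ be a $C^2$ function with nonvanishing derivative on a compact interval. Suppose that a statistic $\hat\Phi$ satisfies $\mathsf E_s(\hat\Phi-\Phi(s))^4=O(n^{-2})$ uniformly in $s$. Clip $\hat\Phi$ to the range of $\Phi$ and invert to obtain $\hat s$. Taylor's theorem gives, uniformly in $s$,

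$$n\,\mathsf E_s(\hat s-s)^2\le \frac{n\,\mathsf E_s(\hat\Phi-\Phi(s))^2}{\Phi'(s)^2}+O(n^{-1/2}). \tag{3}$$

Third, a preamble of $\lceil\sqrt n\rceil$ zeros costs no rate. By Chernoff's bound, it yields a coarse estimate $\hat s_0\in\mathcal S$ with $\sup_{s\in\mathcal S}\mathsf P_s(|\hat s_0-s|>\delta)=o(1/n)$ for each fixed $\delta>0$. Given $S$, this estimate is independent of the rest of the block. Since $\mathcal S$ is bounded, events of probability $o(1/n)$ do not affect $\alpha$.

## III. Main Result

A blind estimator sees a mixture over exponentially many codewords, so its Fisher information is not a sum over symbols. However, as the noise level increases, this mixture evolves as the law of a Markov process started at a random codeword. Estimating the noise level is then the same as estimating the elapsed time.

**Theorem 1.** *Let $\mu_t$ be the law at time $t$ of one of the following processes.*

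*(i) An irreducible continuous-time Markov chain on a finite set, reversible with respect to $\gamma$, with any initial law. Set $D(t)=D(\mu_t\|\gamma)$.*

*(ii) Standard Brownian motion in $\mathbb R^n$ with a finitely supported initial law. Set $D(t)=-h(\mu_t)$.*

*Let $F(t)$ be the Fisher information of $\mu_t$ about $t$. Then $F$ is nonincreasing, and for $0<a<b$ and $\tau\le a$,*

$$\int_a^b(t-\tau)F(t)\,dt\le D(a)-D(b)+\frac{(a-\tau)^2}2F(a)-\frac{(b-\tau)^2}2F(b). \tag{4}$$

*In particular, in case (i), for every $t_0\ge0$,*

$$\int_{t_0}^\infty(t-t_0)F(t)\,dt\le D(\mu_{t_0}\|\gamma). \tag{5}$$

The Fisher information about $s=\log t$ is $J(s)=t^2F(t)$. Thus (5) with $t_0=0$ reads $\int J(s)\,ds\le D(\mu_0\|\gamma)$: one nat of redundancy gives at most one unit of area under the Fisher information curve. Brownian motion started at a point attains equality in (4) with $\tau=0$.

*Proof.* Put $\sigma=-D'$. We first show that

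$$F^2\le\tfrac12\,\sigma\cdot(-F'). \tag{6}$$

This is a Cauchy-Schwarz argument of the kind used for uncertainty relations, e.g., in [16].

In case (i), let $\mathcal L$ be the generator, $f=\mu_t/\gamma$, and $u=\partial_tf/f$. Reversibility gives $\partial_tf=\mathcal Lf$, and hence $\partial_t(fu)=\mathcal L(fu)$. It also gives

$$\sum_x\gamma(x)\, g_1(x)\,\mathcal Lg_2(x)=-\sum_{\{x,y\}}c_{xy}\,\Delta g_1\,\Delta g_2,$$

where $c_{xy}=\gamma(x)\mathcal L(x,y)$ and $\Delta g=g(y)-g(x)$. Write $\bar f=(f(x)+f(y))/2$. Then

$$F=\sum\gamma\,u\,\mathcal Lf=-\sum c_{xy}\,\Delta u\,\Delta f,$$

$$-F'=\sum c_{xy}\big[2\Delta u\,\Delta(fu)-\Delta(u^2)\,\Delta f\big]=2\sum c_{xy}\,\bar f\,(\Delta u)^2,$$

$$\sigma=\sum c_{xy}\,\Delta f\,\Delta\log f\ \ge\ \sum c_{xy}\,(\Delta f)^2/\bar f .$$

The second line differentiates $F=\sum\gamma\,(fu)^2/f$. The third holds because the logarithmic mean is at most the arithmetic mean. Cauchy-Schwarz now gives (6).

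In case (ii), let $f$ be the density of $\mu_t$ and $u=\partial_tf/f$. Every derivative of $f$, divided by $f$, has polynomial growth, locally uniformly in $t>0$. We may therefore differentiate under the integral and integrate by parts. The heat equation gives

$$F=-\frac12\int\nabla u\cdot\nabla f,\qquad -F'=\int f\,|\nabla u|^2,\qquad \sigma=\frac12\int\frac{|\nabla f|^2}f,$$

and (6) follows again. In both cases $F'\le0$.

By (6) and the arithmetic-geometric mean inequality, $2(t-\tau)F\le\sigma-\frac12(t-\tau)^2F'$. Equivalently,

$$(t-\tau)F+\frac d{dt}\Big[\frac{(t-\tau)^2}2F\Big]\le-D'.$$

Integration gives (4). For (5), set $\tau=a$, use $D(b)\ge0$ and $D(a)\le D(t_0)$, and let $a\downarrow t_0$ and $b\to\infty$. ∎

For a given code, let $J_n(s)$ be the Fisher information about $s$ in the output of $W_{e^s}$ under a uniform message. It depends on the code in an uncontrolled way, but the monotonicity in Thm. 1 suffices to pass to the Bayesian MSE.

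**Lemma 1.** *Suppose that a sequence of codes achieves $(R,\alpha)$. Along a subsequence, $J_n/n$ converges pointwise on $\mathbb R$ to a function $j$ such that $0\le j\le J_{\sf D}$, the function $e^{-2s}j(s)$ is nonincreasing, and*

$$\alpha\ge\mathsf E[1/j(S)]. \tag{7}$$

*Proof.* Revealing the message gives $J_n\le nJ_{\sf D}$, and $e^{-2s}J_n(s)$ is nonincreasing by Thm. 1. Helly's selection theorem gives the subsequence.

Extend $p_S$ by zero and let $p_\delta(a)=\inf_{|s-a|\le\delta}p_S(s)$, so that $p_S\ge p_\delta*\lambda_\delta$. The maximum MSE over messages is at least the average. By (2), $n$ times that average is at least

$$\int\frac{p_\delta(a)\,da}{(J_n*\lambda_\delta)(a)/n+\pi^2/(n\delta^2)} .$$

Let $n\to\infty$ and then $\delta\to0$, using Fatou's lemma each time. We have $p_\delta\to p_S$ inside $\mathcal S$, and $j*\lambda_\delta\to j$ outside the countably many jumps of $j$. This proves (7). ∎

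We can now state the tradeoff for finite alphabets.

**Theorem 2.** *Fix a continuous positive density $p$ on $[0,1]$. In the finite model, let $\mathcal S=[-L,0]$ and $p_S(s)=p(1+s/L)/L$. Then, as $L\to\infty$,*

$$\alpha(R)=(1+o(1))\left[\alpha_0+\frac{e^{h_{1/2}(S)}}{C-R}\right], \tag{8}$$

*uniformly over $0\le R<C$, $0\le t_0\le e^{-L}$, the group $\mathcal X$, and the jump law $\nu$.*

The block length tends to infinity first, in the definition of $\alpha(R)$. The uniformity in $R$ matters, since the two terms balance when $C-R$ is of order $L^2e^{-L}$. With a much larger gap, a blind estimator asymptotically matches one that knows the message. With a much smaller gap, the MSE depends on the channel only through $C$.

*Proof.* Write $g=C-R$.

**Achievability:** We select, from a good channel code, codewords that share the values of many checksums. Each checksum is a dithered modular random projection, as in [17]. Related counters are used in [8]–[10].

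*Checksums.* Fix a small $\eta>0$. Cover $\mathcal S$ by consecutive bands $[a_i,a_i+\ell]$, and put

$$\mathcal S_i=[a_i-1,a_i+\ell+1]\cap\mathcal S,\qquad \omega_i^2=\eta e^{-a_i-\ell-1},\qquad N=\lceil\eta^{-1}e^{\ell/2+2}\rceil .$$

Given weights $w_i>0$, band $i$ receives $\lceil nr_i\rceil$ checksums, where

$$r_i=\frac{g\,w_i}{(1+\log N)\sum_{i'}w_{i'}} . \tag{9}$$

For each checksum of band $i$, independently draw $U$ uniform on $[0,2\pi)$ and $G_{k,x}\sim\mathcal N(0,1/(2n))$ for $k\le n$ and $x\in\mathcal X$. Define

$$\psi(x^n)=U+\omega_i\sum_{k=1}^nG_{k,x_k}\pmod{2\pi}.$$

The checksum $\bar\psi(x^n)$ is the multiple of $2\pi/N$ nearest to $\psi(x^n)$ on the circle. Together, the checksums take $e^{ng'+O(1)}$ values, where $g'=g\log N/(1+\log N)<g$.

*Estimation.* Suppose for now that the estimator knows these random draws and the checksums of a fixed transmitted word $x^n$. The Hamming distance $d$ between $x^n$ and $Y^n$ is Binomial$(n,\theta)$, where $\theta=\theta(t)$ and $t=e^s$. Given $Y^n$, the residuals $\psi(Y^n)-\bar\psi(x^n)$ of band $i$ are i.i.d. Modulo $2\pi$, each is the sum of a $\mathcal N(0,\omega_i^2d/n)$ variable and an independent uniform variable on $[-\pi/N,\pi/N]$. The independence is due to the dither $U$.

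Let $\hat\Phi_i$ be the average of the cosines of these residuals. Put $v=\omega_i^2\theta$, and let $V$ be the sum of a $\mathcal N(0,v)$ variable and the independent uniform variable. Define

$$\Phi_i(s)=\mathsf E\cos V=\frac{\sin(\pi/N)}{\pi/N}\,e^{-v/2}.$$

Conditioning on $d$ shows that $\hat\Phi_i-\Phi_i(s)$ has fourth moment $O(n^{-2})$ and that, uniformly in $s$,

$$n\,\mathsf E_s(\hat\Phi_i-\Phi_i)^2\to\frac{\operatorname{Var}(\cos V)}{r_i}+\Big(\frac{v\Phi_i}{2\theta}\Big)^2\theta(1-\theta).$$

For $s\in\mathcal S_i$, (1) gives $v\le\eta$ and $N^2v\ge1/\eta$. Therefore, with absolute implied constants,

$$\mathsf EV^4=(3+O(\eta))v^2,\qquad 1-\Phi_i\ge\frac{(1-\eta)v}2,\qquad \Phi_i=1-O(\eta).$$

Since $0\le1-\cos V\le V^2/2$,

$$\operatorname{Var}(\cos V)\le\tfrac14\mathsf EV^4-(1-\Phi_i)^2\le\big(\tfrac12+O(\eta)\big)v^2 .$$

Also $\Phi_i'(s)=-\frac{v\Phi_i}{2\theta}\,t\theta'(t)$. Inverting $\Phi_i$ on $\mathcal S_i$ and applying (3) and (1), we obtain an estimate $\hat s_i$ with

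$$\limsup_{n\to\infty} n\,\mathsf E_s(\hat s_i-s)^2\le e^{4t}\left[\frac1t+\frac{2+O(\eta)}{r_i}\right] \tag{10}$$

uniformly on $\mathcal S_i$. The estimator outputs $\hat s_i$ for the band containing the preamble estimate $\hat s_0$. That band satisfies $s\in\mathcal S_i$ except with probability $o(1/n)$.

*Removing the side information.* Take a code for $W_{t_0}$ with rate strictly between $R+g'$ and $C$ and with vanishing maximal error probability [18]. Averaged over the draws, the Bayesian MSE above has the same value $e_n$ for every codeword. Fix draws for which the average over codewords is at most $e_n$. By Markov's inequality, at least a fraction $1/(n+1)$ of the codewords have MSE at most $(1+1/n)e_n$. Among these, keep the ones with the most frequent checksum vector.

The resulting subcode has rate above $R$ for large $n$ and is still decodable. The draws and the checksum vector are now constants of the codebook, so the estimator is blind.

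*Choice of parameters.* Take $\eta=1/L$, $\ell=L/\lceil\sqrt L\rceil$, and $w_i=\max_{\mathcal S_i}\sqrt{p_S}$. Then $2(1+\log N)=(1+o(1))\ell$. Uniform continuity of $p$ gives $\ell\sum_iw_i=(1+o(1))\int\sqrt{p_S}$. Hence, by (9),

$$\frac2{r_i}\le(1+o(1))\frac{\int\sqrt{p_S}}{g\sqrt{p_S(s)}},\qquad s\in\mathcal S_i .$$

Now average (10) over the prior. Since $e^{4t}-1\le e^4t$ on $[0,1]$, the factor $e^{4t}$ adds $O(1)$ to $\mathsf E[1/T]$, which has order $e^L/L$. It adds $O(L^{-1/2})$ to $\int\sqrt{p_S}$, which has order $L^{1/2}$. Finally, $\mathsf E[1/T]\le\alpha_0$ by (1). This proves the upper bound in (8).

**Converse:** Running the noise process independently in each coordinate gives an irreducible chain on $\mathcal X^n$. It is reversible with respect to the uniform law $\gamma$. Start it at a uniformly chosen codeword. By Fano's inequality,

$$D(\mu_{t_0}\|\gamma)=n\log|\mathcal X|-H(\tilde Y^n)=nC-I(X^n;\tilde Y^n)\le ng+o(n).$$

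By (5) and Fatou's lemma, the function $j$ of Lemma 1 satisfies

$$\int_{\log t_0}^{\infty}(1-t_0e^{-s})\,j(s)\,ds\le g. \tag{11}$$

Both (7) and (11) hold for any prior and range allowed in Sec. II-A.

Let $s_1=-L+\sqrt L$. Below $s_1$, use $j\le J_{\sf D}$. Above $s_1$, the weight in (11) is at least $1-e^{-\sqrt L}$, and we use Cauchy-Schwarz. This yields

$$\alpha\ge\int_{-L}^{s_1}\frac{p_S}{J_{\sf D}}\,ds+\frac{1-e^{-\sqrt L}}g\Big(\int_{s_1}^0\sqrt{p_S}\,ds\Big)^2 .$$

The density $p$ is bounded above and away from zero. By (1), the first integral is therefore $(1-O(e^{-\sqrt L}))\alpha_0$. The second integral is $(1-O(L^{-1/2}))\int\sqrt{p_S}$. All error terms in the proof depend only on $L$ and $p$. ∎

The same arguments apply to a fixed range, with a loss in the constant.

**Corollary 1.** *In the finite model, suppose that $t_0\le e^{\min\mathcal S-3}$, and let $q_i=\mathsf P(\lfloor S\rfloor=i)$. For $0\le R<C$, the ratio of $\alpha(R)$ to*

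$$\alpha_0+\frac{\big(\sum_i\sqrt{q_i}\big)^2}{C-R}$$

*lies between two absolute positive constants.*

*Proof.* For the upper bound, use the bands $[i,i+1]$ with $q_i>0$, a small absolute constant $\eta$, and $w_i=\sqrt{q_{i-1}}+\sqrt{q_i}+\sqrt{q_{i+1}}$. Then $\sum w_i\le3\sum\sqrt{q_i}$, and $w_i\ge\sqrt{q_{\lfloor s\rfloor}}$ almost everywhere on $\mathcal S_i$. Averaging (10) gives the claim.

For the lower bound, let $m_i=\int_{i-1}^ij$ for each $i$ with $q_i>0$. Monotonicity of $e^{-2s}j(s)$ gives $j\le e^4m_i$ on $[i,i+1]$, and (11) gives $\sum m_i\le 2(C-R)$. By (7) and Cauchy-Schwarz,

$$\alpha\ge\frac{(\sum_i\sqrt{q_i})^2}{2e^4(C-R)}.$$

Also $\alpha\ge\alpha_0$ by (7). ∎

We next turn to the Gaussian model. For $\alpha\ge2$, define

$$R^*(\alpha)=C-\min\Big\{\int_0^Lj(s)\,ds:\ 0\le j\le\tfrac12,\ \mathsf E[1/j(S)]\le\alpha\Big\}. \tag{12}$$

Pointwise minimization of $j+c^2p_S/j$ shows that the minimizer is $j^*=\min\{\frac12,c\sqrt{p_S}\}$, with $c$ chosen so that $\mathsf E[1/j^*(S)]=\alpha$. When the cap $\frac12$ is inactive, $R^*(\alpha)=C-e^{h_{1/2}(S)}/\alpha$.

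**Theorem 3.** *In the Gaussian model, every achievable pair satisfies $\alpha\ge2$ and*

$$R\le R^*(\alpha)+0.6 .$$

*Conversely, suppose that each superlevel set of $p_S$ is a union of at most $k$ intervals ($k=1$ for a unimodal prior). Then for $\alpha\ge2$ and $0<\epsilon\le1$, the pair $(R,(1+\epsilon)\alpha)$ is achievable whenever*

$$0\le R<R^*(\alpha)-\frac k2\log\Big(1+\frac4\epsilon\Big).$$

*Proof.* **Achievability:** We time-share layered codes, as in the broadcast approach [19]. Divide the block into $K$ equal slots, and assign to slot $i$ the set $A_i=\{s:2j^*(s)\ge i/K\}$. This is a superlevel set of $p_S$. The fraction $\phi(s)$ of slots with $s\in A_i$ satisfies $2j^*-1/K\le\phi\le2j^*$.

Fix a slot, whose set consists of the intervals $[a_1,b_1],\dots,[a_r,b_r]$ in increasing order, with $r\le k$. Put $\beta=\epsilon/4$, $b_0=0$, and

$$Q_0=0,\qquad Q_l=\beta e^{a_l}\quad(1\le l\le r),\qquad Q_{r+1}=P .$$

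These numbers are increasing, since $\beta(1+P)<P$. Superpose independent Gaussian random codes indexed by $l=0,\dots,r$. Layer $l$ has power slightly below $Q_{l+1}-Q_l$ and rate slightly below

$$R_l=\frac12\log\frac{Q_{l+1}+e^{b_l}}{Q_l+e^{b_l}} .$$

The numerator is at least $\beta e^{a_{l+1}}$ for $l<r$ and at least $e^L$ for $l=r$. The denominator is $1$ for $l=0$ and at most $(1+\beta)e^{b_l}$ otherwise. Hence

$$\sum_lR_l\ge\frac{L-|A_i|}2-\frac k2\log\Big(1+\frac1\beta\Big).$$

Averaging over slots and using $\frac1K\sum_i|A_i|\le2\int j^*$ gives the stated rate.

Choose the power backoff and $\delta>0$ small relative to the rate backoff. By the Gaussian random coding bound [18], successive nearest-neighbor decoding recovers all layers at noise level $1$. For $l\ge1$, it recovers layers $r,\dots,l$ at level $e^{b_l+2\delta}$. The error probabilities are exponentially small.

Expurgate so that these error bounds hold for every codeword, and so that the sum of layers $0,\dots,l-1$ has power at most $Q_l$ for each $l\le r+1$. The integer parts of the energies of these partial sums take polynomially many values. Keep the codewords with the most frequent values. Neither step reduces the asymptotic rate.

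The error bounds also hold at all smaller noise levels. Indeed, the region of correct successive decoding is an intersection of half-spaces. It has probability above $1/2$, so it contains the transmitted word. By convexity, shrinking the noise vector keeps the output in the region.

The estimator calls a slot *active* if $\hat s_0$ is within $\delta$ of one of its intervals $[a_l,b_l]$. In that slot, it decodes and subtracts layers $r,\dots,l$. If $|\hat s_0-s|\le\delta$, then every slot with $s\in A_i$ is active, and every active slot has $s\in[a_l-2\delta,b_l+2\delta]$.

Outside an exponentially unlikely event, the active slots therefore leave a vector $x'+Z'$ of length $n'\ge n\phi(s)$. Here $Z'$ is the channel noise, of variance $t=e^s$. The energy $\|x'\|^2$ is at most $n'\beta e^{2\delta}t$ and is known within $O(1)$. Subtracting this energy from $\|x'+Z'\|^2$ and dividing by $n'$ estimates $t$ with bias $O(1/n)$ and variance

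$$\frac{2n't^2+4t\|x'\|^2}{n'^2}\le\frac{2t^2(1+2\beta e^{2\delta})}{n\phi(s)} .$$

By (3) with $\Phi(s)=e^s$, the normalized MSE is at most $(1+2\beta e^{2\delta})\,\mathsf E[2/\phi(S)]$. This is below $(1+\epsilon)\alpha$ for large $K$ and small $\delta$.

**Converse:** Apply (4) with $\tau=0$, $a=1$, and $b=1+P$. We have $F(1)\le n/2$. The power constraint and Fano's inequality give

$$h(\mu_b)\le\frac n2\log\big(2\pi e(1+2P)\big),\qquad h(\mu_1)\ge nR+\frac n2\log(2\pi e)-o(n).$$

The function $j$ of Lemma 1 therefore satisfies

$$\int_0^Lj(s)\,ds\le\frac12\log(1+2P)-R+\frac14\le C-R+0.6 .$$

By Lemma 1, $\alpha\ge2$ and $j$ is feasible in (12). This proves the bound. ∎

Since Thm. 1 holds at every block length, it also applies when a short, reliably delivered sketch accompanies an arbitrary payload. Let $B(n,\epsilon)$ be the least message length, in bits, of a public-coin one-way protocol for the following task. The sender holds $x\in\{0,1\}^n$ and the receiver holds $y\in\{0,1\}^n$. The output $\hat d$ must satisfy $\mathsf E(\hat d-d)^2\le\epsilon^2d^2$ for all $x,y$, where $d$ is their Hamming distance.

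**Corollary 2.** *As $\epsilon\to0$ and $\epsilon^2n\to\infty$,*

$$B(n,\epsilon)=(1+o(1))\,\epsilon^{-2}\log_2(\epsilon^2n).$$

*Proof.* **Achievability:** We use the bucketed form [20] of the tug-of-war sketch [10]. Hash the coordinates independently into $m$ buckets with independent random signs, and let $z(x)\in\mathbb Z^m$ list the signed bucket sums. Then $\|z(x)-z(y)\|^2$ has mean $d$ and variance $2(d^2-d)/m$.

Fix $K\ge1$. If $\|z(x)\|^2\le(K+1)n$, the sender transmits $z(x)$ and the receiver outputs $\|z(x)-z(y)\|^2$. Otherwise the sender transmits a flag and the receiver outputs $0$. By Chebyshev's inequality, the flag has probability at most $2/(mK^2)$. Thus $m=\lceil2\epsilon^{-2}(1+K^{-2})\rceil$ suffices. Counting the integer points of the ball by volume, the message takes $\frac m2\log_2(n/m)+O_K(m)$ bits. Let $K\to\infty$ after the other limits.

**Converse:** Consider a $B$-bit protocol. Let $X^n$ be uniform, let $Y^n$ be its output through the BSC $W_{e^s}$, and let $\Pi$ consist of the coins and the message. Let $J(s)$ be the Fisher information of $Y^n$ given $\Pi$, averaged over $\Pi$. Applying (5) to each conditional law of $X^n$ gives

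$$\int J(s)\,ds\le I(X^n;\Pi)\le B\log2 .$$

Fix a small $\delta>0$ and consider levels $t\in[1/(\delta^2\epsilon^2n),\delta]$. Since $d$ is Binomial$(n,\theta)$, the triangle inequality and (1) give

$$\Big\|\frac{\hat d}{n\theta}-1\Big\|_{L^2}\le\epsilon+\frac{1+\epsilon}{\sqrt{n\theta}}\le(1+O(\delta))\,\epsilon .$$

Take any window $|s-a|\le\delta$ within this range. Clip $\hat d/n$ to the image of the window under $s\mapsto\theta(e^s)$, and invert. By (1), the result satisfies $|\hat s-s|\le e^{4\delta}|\hat d/(n\theta)-1|$. Applying (2) conditionally on $\Pi$, followed by Jensen's inequality,

$$(J*\lambda_\delta)(a)\ge(1-O(\delta))\,\epsilon^{-2}-\pi^2/\delta^2 .$$

The admissible centers $a$ fill an interval of length $\log(\delta^3\epsilon^2n)-2\delta$. Integrate over it, take the stated limits, and then let $\delta\to0$. ∎

The lower bound also applies to the memory of any one-pass streaming algorithm that allows deletions and estimates the second frequency moment with the same relative MSE guarantee. To see this, the sender inserts $x$ and passes on the memory, and the receiver deletes $y$.

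## IV. Numerical Evaluation

First consider the BSC with $t_0=0$. A simple design places single parity checks on disjoint blocks of various lengths, with pilots as the blocks of length one. A check on $b$ bits is violated with probability $(1-e^{-2bt})/2$. Its area is therefore

$$\int_0^\infty t\,\frac{4b^2}{e^{4bt}-1}\,dt=\frac{\pi^2}{24},$$

whatever the value of $b$, while it costs $\log2$ nats. By Lemma 1 and Cauchy-Schwarz, every such design has

$$\alpha\ge\frac{24\log2}{\pi^2}\cdot\frac{e^{h_{1/2}(S)}}{C-R}>1.68\,\frac{e^{h_{1/2}(S)}}{C-R}.$$

For a wide range and rates at which the second term of (8) dominates, its MSE is thus at least 68% above the optimum. The convergence in our proof of (8) is slow, since the construction has a relative overhead of order $(\log L)/\sqrt L$.

Next take the shape $p(u)\propto e^{-8u}$ on $[0,1]$. Then $e^{h_{1/2}(S)}=\frac L2\tanh2\approx0.482L$. Replacing (7) by the BCRB-type expression $1/\mathsf E[j(S)]$ and using (11) would give the constant $1/\max p_S\approx0.125L$ instead. The looseness of the BCRB noted in [1] amounts here to a factor of about $3.9$.

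Finally, consider the Gaussian model at $\alpha=4$, twice the MSE of an estimator that knows the message. For $P=10^6$ and a uniform prior, $C=9.97$ bits, and Thm. 3 limits every code to $5.85$ bits. Keeping half of the symbols silent and doubling the power on the rest achieves $5.23$ bits, so silent periods are nearly optimal.

For the shape $p(u)\propto e^{-8u}$, the cap in (12) is inactive for $\alpha\ge3.93$. Letting $P\to\infty$ and then $\epsilon\to0$ in Thm. 3 shows that the optimal fraction of capacity at $\alpha=4$ tends to $1-\frac14\tanh2\approx0.76$. Estimating from silent periods alone retains only one half.

## V. Conclusion

This work studied the rate needed to estimate a fixed noise level without knowing the message. The area inequality limits the total Fisher information that a code can provide across logarithmic noise levels. Allocating it in proportion to the square root of the prior leads to the Rényi entropy of order $1/2$. Checksum subcodes attain the resulting bound in the finite model as the range grows, and layered codes come within a constant rate gap in the Gaussian model with a unimodal prior, allowing a factor $1+\epsilon$ in MSE. The exact region for a fixed range, and the case of nonreversible noise, are left open.
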